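\documentclass[11pt,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prods}{\mathcal{P}}
\newcommand{\cons}{\mathcal{C}}

\begin{document}
\title{How Many Copies Does\\ Asynchronous N-party BAR Transfer Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In N-party BAR Transfer (NBART), $n$ producers transfer a value to $m$ consumers, watched by a trusted observer that only listens. Up to $f<n/2$ producers and $g<m$ consumers are Byzantine. The known asynchronous algorithm sends each consumer $n/(n-f)$ times the length of the value. For long values, we determine exactly the least factor that can be guaranteed for every consumer, Byzantine ones included. It is $1$ if and only if $n\ge 3f$ or $m>3g$. Otherwise, colluding Byzantine processes can force every algorithm to send redundant data, whatever interaction, randomisation or cryptography it uses. We determine the optimal total amount of redundant data to within two copies of the value. The matching algorithm uses signatures and hashes. It also tolerates a risk-averse Rational coalition as large as those of the known algorithm, under a version of cotolerance that lets consumers choose their sources.
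\end{abstract}

\section{Introduction}

A volunteer computing system must often move a large result from the machines that computed it to the machines that will use it. Some of these machines are faulty, and others avoid work when they can. The BAR model~\cite{bar} describes such systems in terms of Byzantine, Altruistic and Rational processes, and N-party BAR Transfer (NBART)~\cite{sync} is the corresponding transfer problem.

Vila\c{c}a, Denysyuk and Rodrigues~\cite{vdr} solved NBART in asynchronous systems with $n\ge 2f+1$ producers and $m\ge g+1$ consumers, of which up to $f$ and $g$ are Byzantine. In its most economical configuration, their algorithm sends each consumer $n/(n-f)$ copies' worth of data. This is within a constant factor of optimal, but the factor approaches two, and for large values it determines the cost of the transfer. We ask how far it can be reduced.

It may seem that feedback removes the overhead, since a consumer can ask for small blocks and stop when it has enough. However, NBART allows almost all consumers to be Byzantine, and such a consumer can tell each producer that the others are slow. We show that this abuse can be prevented exactly when $n\ge3f$ or $m>3g$, and we compute its cost in the remaining cases.

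\subsubsection{Related Work}

NBART was introduced for synchronous systems in~\cite{sync}. The asynchronous algorithm of~\cite{vdr} is the closest work to ours. It treats players as risk-averse, following~\cite{games}, and introduces the solution concept of cotolerance. The only lower bound used there is that each consumer must receive the value once.

Erasure codes are the usual tool for moving long values in asynchronous systems~\cite{avid,add}, and recent work studies the leading constant of the cost. For reliable broadcast, Locher~\cite{locher} obtained overhead $2$ and proved a lower bound of $3/2$ for a restricted class of algorithms. Overhead $3/2$ was reached in~\cite{minicast}. The main dispersal protocol of Locher and Pignolet~\cite{lp} retrieves a value with overhead $3/2$. These results assume that fewer than a third of the nodes are faulty.

Mizrahi and Wattenhofer~\cite{mw} showed that pulling coded fragments brings the overhead of reliable broadcast arbitrarily close to $1$ under omission faults, and they discuss an extension to Byzantine faults. We therefore claim no novelty for the idea that pulling removes overhead. Their asynchronous lower bounds require processes to stop sending once they output, and the bound of~\cite{locher} limits the number of rounds. Our lower bound has neither restriction.

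We also borrow three other ideas. Averaging over the possible sets of correct senders appears in~\cite{locher,mw}. Letting Byzantine processes take part on both sides of a partition is the classical argument for one-third thresholds~\cite{bt}. Our requests are certified as in Reiter's echo multicast~\cite{reiter}. In a related spirit, Bezerra and Kuznetsov~\cite{bk} bound how often an asset can be spent when quorums need not share a correct process. Here the resource is bandwidth, and the algorithm is free to choose who supplies it.

\subsubsection{Contributions}

We count the bits sent by non-Byzantine processes, in units of the length of the value, as that length grows with $n,f,m,g$ fixed. The \emph{load} is the largest amount sent to one consumer, Byzantine or not. The \emph{waste} is everything sent beyond one copy for each consumer. The \emph{total} is everything sent. The algorithm of~\cite{vdr} has load $n/(n-f)$, waste $mf/(n-f)$ and total $mn/(n-f)$.

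Our main result is Theorem~\ref{thm:main}. If $n\ge3f$ or $m>3g$, the optimal load, waste and total are $1$, $0$ and $m$. Otherwise, with $\rho=f/(n-f)$, the optimal load is exactly
\[
 \min\Bigl\{2\rho,\ \frac{2(g+\rho)}{m-g}\Bigr\}>1,
\]
and the optimal waste differs by at most $2$ from
\[
 \Phi=\frac{u(g-u)}{m-g},\quad\text{where}\quad
 u=\min\Bigl\{\frac g2,\ (2\rho-1)(m-g),\ 3g-m\Bigr\}.
\]
In this range the optimal total is exactly $1+2\rho g$ when $m=g+1$. For other $m$ we place it in an interval of length $(m-g)/2+6$. The lower bounds allow any communication among producers and consumers and do not use incentives. They do use the fact that, as in~\cite{vdr}, the observer sends no messages.

Three examples show what the formulas mean.
\begin{itemize}
\item For $n=2f+1\ge3$ and $m=g+1\ge2$, the load $(2f+1)/(f+1)$ of~\cite{vdr} can be lowered to $2f/(f+1)$ and no further. That one-round transfer is thus almost optimal for large $f$.
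\item For $n=3f$, the load falls from $3/2$ to $1$, however many consumers are Byzantine.
\item For $n=2f+1$ with $f$ large and $m=2g$, the algorithm of~\cite{vdr} wastes about $2g$ copies. The best algorithm in which consumers relay no data wastes about $g$. The optimum is $g/4\pm2$.
\end{itemize}

We also show that the savings are compatible with incentives (Theorem~\ref{thm:game}). Under the coalition bounds of~\cite{vdr}, any deviation by one risk-averse coalition either preserves the NBART properties or makes all its members strictly worse off.

\subsubsection{Paper Organisation}

Section~\ref{sec:model} gives the model and the cost measures. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:lower} proves the lower bound and combines the two. Section~\ref{sec:game} treats Rational behaviour.

\section{System Model}\label{sec:model}

There is a set $\prods$ of $n$ producers and a disjoint set $\cons$ of $m$ consumers. They communicate over asynchronous, reliable, authenticated point-to-point channels. An adversary schedules the messages and controls up to $f$ producers and $g$ consumers, chosen before the execution. In~\cite{vdr}, the numbers $n,m,f,g$ are called $N_\prods,N_\cons,F_\prods,F_\cons$. We assume $n\ge2f+1$ and $m\ge g+1$, and put
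\[
 q=n-f,\qquad h=m-g,\qquad \rho=f/q<1,\qquad \theta=2\rho-1=\frac{3f-n}{n-f}.
\]
Until Section~\ref{sec:game}, all non-Byzantine processes follow the algorithm, and we call them \emph{correct}.

A process takes one initial step, and one further step for each message delivered to it. Messages are self-delimiting bit strings that name their sender and receiver, and this framing counts towards their length. All keys and coins are determined by a random string $\omega$ that is independent of the value to be transferred.

\subsection{NBART Problem}

Every producer can produce the same value $v\in\{0,1\}^\ell$. Consumers have no input, and consuming is a write-once output. A trusted observer TO receives messages but sends none. As in~\cite{vdr}, TO also observes whether a process has produced or consumed the correct value. It evaluates predicates \emph{hasProd} and \emph{hasAck} on its evidence to decide who is rewarded. The seven properties of~\cite{vdr} amount to the following.
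\begin{itemize}
\item \textbf{Transfer} (NBART 1--4). Every non-Byzantine consumer eventually consumes $v$.
\item \textbf{Certification} (NBART 5--7). Eventually \emph{hasProd} holds for all non-Byzantine producers, \emph{hasAck} holds for all non-Byzantine consumers, and TO certifies this evidence.
\end{itemize}

An algorithm is a family of protocols indexed by $\ell$. For each value and adversary it may fail with probability $\delta$, where $\delta\to0$ as $\ell\to\infty$. We require that the number of messages sent by correct processes be bounded by some function of $\ell$, which may be arbitrary.

The adversaries in our lower bound only run copies of the algorithm with the keys of corrupted processes, so the bound holds under cryptographic assumptions. For the upper bound we treat signatures as unforgeable and hashes as collision-free, as does~\cite{vdr}. Both have length $\kappa$, where $\log_2\ell\le\kappa=o(\ell)$.

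\subsection{Cost Measures}

For an execution and $i\in\prods\cup\cons\cup\{\mathrm{TO}\}$, let $x_i\ell$ be the number of bits that correct processes send to $i$. Define
\[
 \text{load}=\max_{c\in\cons}x_c,\qquad
 \text{waste}=\sum_{c\in\cons}\max\{x_c-1,0\}+\sum_{i\notin\cons}x_i,\qquad
 \text{total}=\sum_i x_i .
\]
Clearly $\text{total}\le m+\text{waste}$. The inequality can be strict, because data supplied by Byzantine processes is not counted.

The load of an algorithm is the limit superior, as $\ell\to\infty$, of the supremum of its expected load over all values and adversaries. Its waste and total are defined in the same way. We write $\Lambda$, $W$ and $T$ for the infima of these three quantities over all algorithms. Asymptotic notation always treats $n$ and $m$ as constants.

An algorithm is \emph{direct} if correct consumers send each other $o(\ell)$ bits in every execution. The algorithm of~\cite{vdr} is direct.

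\section{NBART with Rationed Requests}\label{sec:alg}

\subsection{Overview of the Algorithm}

A consumer obtains the value in small blocks and pays for each block with a numbered ticket. It has just enough tickets for one copy, and a ticket is honoured only when a quorum has signed it. If there are enough Byzantine signers, a consumer can spend a ticket more than once. To limit the damage, each source also caps what it sends to any one consumer.

A fraction $\alpha$ of the value is relayed through the consumers. This presents the adversary with a trade-off: each consumer that it corrupts gives it one more recipient, but one fewer correct source to exploit.

\subsection{Algorithm in Depth}

Fix $\alpha\in[0,1]$, and let $r=\lceil\sqrt{\ell/\kappa}\,\rceil$ and $\lambda=1-\alpha+\alpha/h$.

\paragraph{Blocks.}
Write $v=v'v''$, where $v''$ has $\lceil\alpha\ell\rceil$ bits. Using a Reed--Solomon code, encode $v''$ into $mr$ blocks, any $hr$ of which determine it. Assign $r$ of them to each consumer $c$, and let $w_c$ be their concatenation. Next, for each consumer $c$, encode $v'w_c$ into $nr$ blocks, any $qr$ of which determine it, and assign $r$ of them to each producer.

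In this way every process $i\ne c$ has $r$ blocks for $c$, numbered $1,\dots,r$. If $i$ is a consumer, these are the blocks of $w_i$. A producer's block has $\lambda\ell/(qr)+O(\kappa)$ bits, and a consumer's block has $\alpha\ell/(hr)+O(\kappa)$ bits. The \emph{summary} for $c$ is the list of the hashes of all blocks for $c$.

\paragraph{Tickets.}
Each consumer $c$ has two \emph{books}. The producer book has sources $\prods$ and quota $qr$. The consumer book has sources $\cons\setminus\{c\}$ and quota $(h-1)r$. The number of serial numbers in a book is its quota plus its number of sources, and the two books use disjoint serial numbers.

A \emph{ticket} is a tuple $(c,e,i,j)$, where $e$ is a serial number, $i$ is a source of the book containing $e$, and $1\le j\le r+1$. It asks for block $j$ from $i$, or for nothing if $j=r+1$. To \emph{issue} $(i,j)$, the consumer forms this ticket with the next unused serial number of the book, signs it, and sends it to all other producers and consumers. A \emph{quorum} consists of $q$ producers and $h$ consumers.

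The full list of tickets of a consumer is its \emph{plan}. A plan is \emph{legal} if it has one ticket per serial number, each book starts with one ticket per source in a fixed order, and the tickets naming each source carry $j=1,2,\dots$ in sequence. These are exactly the lists that the rules below generate for some order of arrival of the blocks.

\medskip
\noindent\textbf{Algorithm 1} (consumer $c$).
\begin{enumerate}
\item[C1.] Accept the first summary from each producer. When $f+1$ of them are equal, adopt that summary and issue $(i,1)$ for every source $i$ of each book.
\item[C2.] When a quorum has signed a ticket, send its source a \emph{request} that contains the ticket and these signatures.
\item[C3.] When a requested block $j$ first arrives from $i$ with the adopted hash, accept it. If the number of blocks stored for that book is below its quota, store the block and issue $(i,j+1)$.
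\item[C4.] When the producer quota is met, decode $v'w_c$. When both quotas are met, decode $v''$, consume $v'v''$, and send the plan to TO.
\item[C5.] After consuming, send $\textsc{Done}(i)$ to TO for each $i\ne c$, as soon as $i$ has supplied a signature on every ticket, every block that the plan asks of it and, if $i$ is a producer, the adopted summary.
\end{enumerate}

\noindent\textbf{Algorithm 2} (producer or consumer $i$, for each consumer $c\ne i$).
\begin{enumerate}
\item[S1.] If $i$ is a producer, send $c$ its summary after producing $v$.
\item[S2.] For each serial number, accept the first ticket of $c$ with that number that arrives from $c$, and return a signature on it.
\item[S3.] For each accepted ticket that names $i$, accept one request signed by a quorum. A request that arrives before its ticket waits. If the ticket asks for a block not yet sent to $c$, send that block as soon as it is known.
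\item[S4.] When the accepted tickets form a legal plan $\pi$, and a request has been accepted for each of them that names $i$, send $\textsc{Seen}(c,\pi)$ to TO.
\end{enumerate}
Malformed and repeated messages are discarded.

\subsection{Predicates}

TO keeps the first plan $\pi_c$ sent by each consumer $c$, and the first report of each kind sent by each process about each other process. It certifies its evidence whenever the evidence changes. A set $G$ with at least $q$ producers and $h$ consumers is \emph{closed} if
\begin{itemize}
\item its producers have produced $v$, and its consumers have consumed $v$ and sent legal plans; and
\item for each consumer $c\in G$ and each $i\in G\setminus\{c\}$, TO holds $\textsc{Done}(i)$ from $c$ and $\textsc{Seen}(c,\pi_c)$ from $i$.
\end{itemize}
The predicates \emph{hasProd} and \emph{hasAck} hold for the producers and consumers that belong to some closed set. This adapts the mutual certification rule of~\cite{vdr}.

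\subsection{Correctness}

\begin{lemma}\label{lem:consume}
Every correct consumer consumes $v$ and issues a legal plan.
\end{lemma}
\begin{proof}
Let $c$ be correct. At least $f+1$ producers send it the true summary and at most $f$ send another, so it adopts the true one. Hence it stores only true blocks. It issues at most one ticket per serial number, so every correct process signs each of its tickets. The correct processes contain a quorum, and thus every ticket leads to a request.

Suppose that the producer quota is never met. By C3 and S3, $c$ then stores all $r$ blocks of each correct producer. These are at least $qr$ blocks, a contradiction. So every correct consumer $c$ learns $v'w_c$ and can serve its own blocks.

There are at least $h-1$ other correct consumers, so the same argument shows that the consumer quota is met. Together with $w_c$, this gives $hr$ blocks of $v''$, and $c$ consumes $v$. It has issued one ticket per source and one per stored block, which is a legal plan.
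\end{proof}

\begin{theorem}\label{thm:correct}
For every $\alpha\in[0,1]$, the algorithm solves NBART.
\end{theorem}
\begin{proof}
Transfer is Lemma~\ref{lem:consume}. Let $c$ be a correct consumer and let $i\ne c$ be correct. Then $i$ accepts the whole plan of $c$ and every request that names $i$, and it answers all of them. So S4 and C5 both fire. The set of correct processes therefore becomes closed, and TO certifies this evidence.
\end{proof}

\subsection{Complexity Analysis}

\begin{lemma}\label{lem:upper}
Consider an execution with $z$ Byzantine producers and $y$ Byzantine consumers. Then $x_i=o(1)$ for $i\notin\cons$. For a consumer $c$, we have $x_c\le1+o(1)$ unless $c$ is Byzantine, $z\ge n-2f$ and $y\ge m-2g$. In that remaining case,
\begin{equation}\label{eq:upper}
 x_c\le 1+(1-\alpha)\theta+\alpha\,\frac{g-y+2\rho}{h}+o(1).
\end{equation}
The $o(1)$ terms are uniform over executions. For $\alpha=0$ the algorithm is direct.
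\end{lemma}
\begin{proof}
Correct processes send $O(r)$ tickets, signatures and requests, of $O(\kappa)$ bits each. They send $O(1)$ summaries, plans and reports, of $O(r\kappa)$ bits each. With the rounding and framing of the blocks, this makes $O(r\kappa)=o(\ell)$ bits. Only the contents of the blocks remain to be counted. They go only to consumers, and for $\alpha=0$ they come only from producers.

Two quorums share at least $n-2f$ producers and $m-2g$ consumers. If $z<n-2f$ or $y<m-2g$, they share a correct process, so at most one ticket of $c$ per serial number is signed by a quorum. If $c$ is correct, it sends at most one ticket per serial number in any case. In these cases each serial number pays for at most one block, and
\[
 x_c\le (qr+n)\frac{\lambda}{qr}+\bigl((h-1)r+m-1\bigr)\frac{\alpha}{hr}+o(1)=1+o(1).
\]

In the remaining case at most $2f$ producers and exactly $m-y$ consumers are correct. Each sends $c$ at most $r$ blocks, so $x_c\le2\rho\lambda+(m-y)\alpha/h+o(1)$. Substituting $\lambda=1-\alpha+\alpha/h$ and $m=g+h$ gives~\eqref{eq:upper}.
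\end{proof}

\section{A Lower Bound for All Algorithms}\label{sec:lower}

\subsection{Overview of the Argument}

The adversary runs the transfer twice, with two disjoint groups of correct processes, and each Byzantine consumer learns the value in both runs. Two difficulties arise. First, a run may rely on Byzantine senders, whose bits are not counted. We assign the roles at random, so that the algorithm cannot favour them. Second, a run with many active Byzantine consumers has few correct senders in proportion. We therefore keep only $h$ consumers active, and bring the other Byzantine consumers in one at a time.

Fix any algorithm that satisfies Transfer. Throughout this section $v$ is uniform in $\{0,1\}^\ell$, and
\[
 \gamma=\Bigl(1-\delta-\frac2\ell\Bigr)\Bigl(1-\frac{\log_2\ell}{\ell}\Bigr)=1-o(1).
\]

\begin{lemma}\label{lem:count}
Let $X$ be a random bit string such that some function of $(\omega,X)$ equals $v$ with probability at least $1-\delta$. Then $\E|X|\ge\gamma\ell$.
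\end{lemma}
\begin{proof}
Fewer than $2^{\ell+1}/\ell$ strings have length at most $\ell-\log_2\ell$. For each $\omega$, the probability that $v$ is the image of one of them is at most $2/\ell$. So $|X|>\ell-\log_2\ell$ with probability at least $1-\delta-2/\ell$.
\end{proof}

\subsection{Staged Runs}

Take a set $Q$ of $q$ producers, a set $H$ of $h-1$ consumers, and distinct consumers $c_1,\dots,c_k\notin H$, where $k\ge1$. Put $K=H\cup\{c_1\}$. The \emph{staged run} on $(Q,H,c_1,\dots,c_k)$ is the following prefix of a fault-free execution.

All processes take their initial steps in index order. Then come stages $1,\dots,k$. In stage $j$ the \emph{active set} is $S_j=Q\cup H\cup\{c_j\}$, and only messages with both ends in $S_j$ are delivered. The scheduler delivers the oldest such message between two consumers if there is one, and otherwise the oldest such message of any kind. The stage ends when none is pending. This happens because the number of messages is bounded.

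Stage $1$ depends only on $(v,\omega,Q,K)$, and not on which member of $K$ is called $c_1$.

The \emph{first stage} of a consumer is the first in which it is active. Let $a_c\ell$ and $b_c\ell$ be the numbers of bits delivered to $c$ in its first stage from producers and from consumers, respectively.

\begin{lemma}\label{lem:staged}
For every $c\in K\cup\{c_2,\dots,c_k\}$ we have $\E[a_c+b_c]\ge\gamma$. Moreover, $\sum_{c\in K}\E[a_c]\ge\gamma$.
\end{lemma}
\begin{proof}
Exactly $f$ producers and $g$ consumers lie outside $S_j$. Consider an adversary that corrupts them and reproduces stages $1,\dots,j$. The corrupted processes send only the messages that are delivered in these stages, and then fall silent. No message to $S_j$ is then pending, and TO sends nothing, so no member of $S_j$ takes another step. By Transfer, with probability at least $1-\delta$ all consumers of $S_j$ have consumed $v$ by the end of stage $j$. The output of a consumer is a function of $\omega$ and the concatenation of the messages delivered to it. Lemma~\ref{lem:count} gives the first claim.

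For the second, let $X$ be the concatenation of all messages delivered from $Q$ to $K$ in stage $1$. Given $(\omega,X)$, we can replay the steps of all members of $K$. After their initial steps, deliver the messages within $K$, oldest first, until none remains. Then deliver the next message of $X$ to the receiver that it names, and repeat. This is the order that the scheduler uses. So the outputs of $K$ are functions of $(\omega,X)$, and Lemma~\ref{lem:count} applies again.
\end{proof}

\subsection{Two Runs in One Execution}

\begin{lemma}\label{lem:attack}
Let $n\le3f$, and let $d,y$ be integers with
\begin{equation}\label{eq:dy}
 0\le d\le h-1,\qquad h-d\le y\le g,\qquad y+2d\le m .
\end{equation}
Let $\tau=d/(h-1)$, or $\tau=1$ if $h=1$, and let $s=\min\{\rho,\tau\}$. Then every algorithm has
\begin{align*}
 \mathrm{load}&\ge 2s+2(\rho-s)/h,\\
 \mathrm{waste}&\ge y(2s-1),\\
 \mathrm{total}&\ge m+y(2s-1)-2d(1-s)-2\min\{d,1\}.
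\end{align*}
For direct algorithms the same bounds hold with $s=\rho$.
\end{lemma}
\begin{proof}
\emph{Roles.} Let $k=y-(h-1-d)$, which is at least $1$. Assign the following roles uniformly at random, independently of $(v,\omega)$.
\begin{itemize}
\item The producers are divided into sets $A_1,A_2,Z$ of sizes $f$, $f$ and $n-2f$.
\item The consumers are divided into sets $D_1,D_2$ of size $d$, a set $Y$ of size $h-1-d$, a sequence $c_1,\dots,c_k$, and a set $R$ of size $m-y-2d$.
\end{itemize}
The adversary corrupts $Z\cup Y\cup\{c_1,\dots,c_k\}$. This set has $n-2f\le f$ producers and $y\le g$ consumers.

\emph{Execution.} For $i=1,2$, put $Q_i=A_i\cup Z$, $H_i=D_i\cup Y$ and $K_i=H_i\cup\{c_1\}$. Let \emph{run $i$} be the staged run on $(Q_i,H_i,c_1,\dots,c_k)$. Each corrupted process keeps two copies of its initial state and uses copy $i$ in run $i$. It sends only the messages that these runs deliver.

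No correct process is active in both runs. The adversary can therefore carry out run $1$ and then run $2$, delaying all other messages. Afterwards the corrupted processes fall silent, and all remaining messages are delivered. This is a valid execution.

\emph{A corrupted consumer in one run.} Fix $i$ and the role of a corrupted consumer $c$, and consider the first stage of $c$ in run $i$.

If $c\in K_i$, condition on $(v,\omega,Q_i,K_i,c)$. This fixes stage $1$, and hence the number of bits that $c$ receives from each sender. Under this conditioning, $A_i$ is a uniform $f$-subset of $Q_i$, and $D_i$ is a uniform $d$-subset of $K_i\setminus\{c\}$.

If $c=c_j$ with $j\ge2$, condition instead on $(v,\omega,Q_i,H_i,c_1,\dots,c_k)$, which fixes all of run $i$. Again $A_i$ is a uniform $f$-subset of $Q_i$, and now $D_i$ is a uniform $d$-subset of $H_i$.

In both cases, each producer that sends to $c$ is correct with probability $\rho$, and each consumer that sends to $c$ is correct with probability $\tau$. By Lemma~\ref{lem:staged}, run $i$ contributes to $\E[x_c]$ at least
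\begin{equation}\label{eq:share}
 \E[\rho a_c+\tau b_c]\ \ge\ s\gamma+(\rho-s)\,\E[a_c].
\end{equation}
The two runs have disjoint sets of correct senders, so their contributions add.

\emph{Load.} Given $(v,\omega,Q_i,K_i)$, the consumer $c_1$ is uniform in $K_i$. The second claim of Lemma~\ref{lem:staged} thus gives $\E[a_{c_1}]\ge\gamma/h$ in each run. By~\eqref{eq:share}, $\E[x_{c_1}]\ge\gamma\,(2s+2(\rho-s)/h)$.

\emph{Waste.} By~\eqref{eq:share}, each of the $y$ corrupted consumers has $\E[x_c]\ge2s\gamma$. The expected waste is therefore at least $y(2s\gamma-1)$.

\emph{Total.} A consumer in $R$ hears only from correct processes, and it consumes $v$ with probability at least $1-\delta$. By Lemma~\ref{lem:count}, it has $\E[x_c]\ge\gamma$.

If $d\ge1$ and $c\in D_i$, condition on $(v,\omega,Q_i,K_i,c)$ as above. Each other member of $K_i$ is now correct with probability $(d-1)/(h-1)$. Hence $\E[x_c]\ge\gamma\,(s-1/(h-1))$. Since $d\le h-1$, the expected total is at least
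\[
 \gamma\,\bigl(2sy+2ds-2\min\{d,1\}+m-y-2d\bigr).
\]

Each of these three expectations is an average over values and role assignments, so some fixed value and assignment give at least as much. Letting $\ell\to\infty$ proves the three bounds.

\emph{Direct algorithms.} A staged run is a prefix of a fault-free execution, so $b_c=o(1)$ and $\E[a_c]\ge1-o(1)$. In each run, the producers alone then contribute at least $\rho-o(1)$ for every consumer that is active in it. The same sums give the bounds with $s=\rho$.
\end{proof}

\subsection{The Optimal Cost}

We now choose $\alpha$ in Lemma~\ref{lem:upper} and $(d,y)$ in Lemma~\ref{lem:attack}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, if $n\ge3f$ or $m>3g$, then $\Lambda=1$, $W=0$ and $T=m$. Otherwise, let
\[
 u=\min\{g/2,\ \theta h,\ 3g-m\},\qquad \Phi=u(g-u)/h .
\]
Then the following hold.
\begin{enumerate}
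\item[(a)] $\Lambda=\min\{2\rho,\ 2(g+\rho)/h\}>1$.
\item[(b)] $W>0$ and $\Phi-2\le W\le\Phi+2$.
\item[(c)] $m+\Phi-h/2-4\le T\le m+\Phi+2$.
\item[(d)] If $m=g+1$, then $W=g\theta$ and $T=m+g\theta$. Whenever $m\le2g$, these are the optimal waste and total among direct algorithms.
\end{enumerate}
Each upper bound is attained by the algorithm of Section~\ref{sec:alg} for some $\alpha$.
\end{theorem}
\begin{proof}
Applying Lemma~\ref{lem:count} to each consumer in a fault-free execution gives $\Lambda\ge1$ and $T\ge m$. Take $\alpha=0$ in Lemma~\ref{lem:upper}. If $n\ge3f$, then $\theta\le0$. If $m>3g$, then $y\le g<m-2g$ in every execution. Either way $x_c\le1+o(1)$ for all consumers, which proves the first claim.

From now on $n<3f$ and $m\le3g$. Thus $0<\theta<1$, $g\ge1$, $h\le2g$ and $0\le u<h$.

\medskip\noindent\emph{Part (a).}
With $\alpha=0$, the right side of~\eqref{eq:upper} tends to $2\rho$. With $\alpha=1$ and $y\ge m-2g$, its limit is at most $2(g+\rho)/h$. Both numbers exceed $1$, so each bounds the load of the corresponding algorithm.

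For the lower bound take $d=\min\{g,h-1\}$ and $y=h-d=\max\{m-2g,1\}$. These satisfy~\eqref{eq:dy}. If $s=\rho$, Lemma~\ref{lem:attack} gives load at least $2\rho$. Otherwise $\tau<\rho<1$, so $d=g$ and $s=g/(h-1)$. The lemma then gives $2(s(h-1)+\rho)/h=2(g+\rho)/h$. It also follows that $W\ge\Lambda-1>0$.

\medskip\noindent\emph{Upper bounds in (b) and (c).}
Let $y_0=\max\{0,m-2g\}$, and let $I$ be the real interval $[y_0,g]$. By Lemma~\ref{lem:upper}, the waste is at most $\max_{y\in I}F(\alpha,y)$, where
\[
 F(\alpha,y)=y\Bigl((1-\alpha)\theta+\alpha\,\frac{g-y+2}{h}\Bigr).
\]
This function is continuous, affine in $\alpha$ and concave in $y$, on a product of compact intervals. By the minimax theorem~\cite{sion}, the minimum over $\alpha$ and the maximum over $y$ can be exchanged. So for some $\alpha$ the waste is at most $\max_{y\in I}\psi(y)$, where
\[
 \psi(y)=y\min\{\theta,(g-y+2)/h\}.
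\]

We compare $\psi$ with $\varphi(y)=y\min\{\theta,(g-y)/h\}$. As a function of $\xi=g-y$, the latter increases up to $\xi=\min\{g/2,\theta h\}$ and decreases afterwards. The condition $y\in I$ means $0\le\xi\le\min\{g,3g-m\}$. Hence $\max_I\varphi=\varphi(g-u)=\Phi$.

Given $y\in I$, put $\eta=\min\{2,y-y_0\}$ and $y'=y-\eta\in I$. Then
\[
 \psi(y)\le\eta\theta+\varphi(y')+(2-\eta)\,y'/h .
\]
Either $\eta=2$ or $y'=y_0\le h$, so the last term is at most $2-\eta$. Therefore $\psi(y)\le\Phi+2$. This gives $W\le\Phi+2$ and $T\le m+\Phi+2$.

\medskip\noindent\emph{Lower bounds in (b) and (c).}
Take
\[
 d=\min\{h-1,\ \lceil(h+u)/2\rceil\},\qquad y=\min\{g,\ m-2d\}.
\]
The only condition in~\eqref{eq:dy} that needs checking is $y\ge h-d$. Since $u\le3g-m$, we have $h+u\le2g$. Hence $d\le g$, which means $m-2d\ge h-d$. Also, $h-d$ is either $1$ or at most $h/2$, so $g\ge h-d$.

Next, $s\ge(h+u)/(2h)$. Indeed, $\rho=(1+\theta)/2\ge(h+u)/(2h)$, and either $\tau=1$ or $\tau\ge d/h\ge(h+u)/(2h)$. Finally, $2d\le h+u+2$, and so $y\ge g-u-2$. Consequently
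\begin{align*}
 y(2s-1)&\ge yu/h\ge\Phi-2u/h,\\
 2d(1-s)&\le(h+u+2)\,\frac{h-u}{2h}\le\frac h2+1-\frac uh .
\end{align*}
Since $u<h$, Lemma~\ref{lem:attack} gives $W\ge\Phi-2$ and $T\ge m+\Phi-h/2-4$.

\medskip\noindent\emph{Part (d).}
With $\alpha=0$ the algorithm is direct, its waste is at most $g\theta$, and its total is at most $m+g\theta$. In both cases of (d) we have $h\le g$, so $d=0$ and $y=g$ satisfy~\eqref{eq:dy}. Lemma~\ref{lem:attack} applies with $s=\rho$, either because $h=1$ or because the algorithm is direct. It gives the matching lower bounds.
\end{proof}

\section{Game Theoretic Analysis}\label{sec:game}

The lower bound holds even when no process is Rational. We now check that the upper bound does not depend on altruism.

\subsection{Utility and Solution Concept}

A coalition $t$ has at most $t_\prods$ producers and $t_\cons$ consumers, where $t_\prods,t_\cons\ge1$. We assume the bounds of~\cite{vdr}:
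\begin{equation}\label{eq:coal}
 n\ge\max\{f,t_\prods\}+f+1,\qquad m\ge g+t_\cons+1 .
\end{equation}
As in the definition of cotolerance, one coalition deviates and all other non-Byzantine processes follow the algorithm. We call the latter \emph{outsiders}.

A player receives a fixed benefit if its predicate eventually holds. Costs are non-negative, and the benefit exceeds the largest cost of following the algorithm. Players are risk-averse. The \emph{utility} of a strategy is the infimum of benefit minus cost, taken over Byzantine sets disjoint from $t$, their behaviour, and the schedule. By Theorem~\ref{thm:correct}, following the algorithm has positive utility.

In~\cite{vdr}, a strategy is compliant if it causes the same events outside the coalition as the algorithm does. Here those events depend on the order in which blocks arrive, so we compare a strategy with the algorithm under some such order.

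\begin{definition}
A strategy of $t$ is \emph{compliant} if the following hold in every execution.
\begin{enumerate}
\item[(i)] Each member produces or consumes $v$.
\item[(ii)] TO receives a legal plan from each consumer in $t$, and the prescribed reports of each member about all other non-Byzantine processes.
\item[(iii)] Each outsider accepts from the members exactly the messages that the algorithm prescribes, given these plans and its own tickets. Requests that differ only in their quorum are regarded as equal.
\end{enumerate}
\end{definition}

This is weaker than the notion in~\cite{vdr}. It lets a consumer choose its legal plan, and it ignores messages that their receivers discard.

\subsection{Tolerance to Collusion}

\begin{lemma}\label{lem:mask}
Assume~\eqref{eq:coal}. If a strategy of $t$ gives some member its benefit in every execution, then it is compliant, and the NBART properties hold in every execution.
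\end{lemma}
\begin{proof}
Fix an execution and an outsider $j$; by~\eqref{eq:coal} there is one. Also by~\eqref{eq:coal}, the Byzantine set extends to a set $M$ of exactly $f$ producers and $g$ consumers that avoids $t\cup\{j\}$.

Consider a second execution in which $M$ is Byzantine. Its members act as before, except that they send nothing to TO. Since TO is silent, all other processes also act as before. In the second execution no member of $M$ belongs to a closed set, because a consumer would need a plan and a producer would need a \textsc{Seen} report. The complement $G$ of $M$ has exactly $q$ producers and $h$ consumers, so it is the only set that can be closed. Some member of $t$ is rewarded, and hence $G$ becomes closed.

The members of $G$ behave identically in the two executions, so $G$ also becomes closed in the first. Thus, for every outsider $j$, some closed set contains $t\cup\{j\}$. This gives Transfer, Certification, (i) and (ii).

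It also shows that $j$ sends $\textsc{Seen}(c,\pi_c)$ for every consumer $c\in t$. By S2--S4, $j$ then accepts exactly the tickets of $\pi_c$ and the requests for those that name $j$. If $j$ is a consumer, it sends $\textsc{Done}(i)$ for every $i\in t$. By C5 it has accepted the prescribed summary, signatures and blocks from $i$, and it accepts no others. This proves (iii).
\end{proof}

\begin{theorem}\label{thm:game}
Assume~\eqref{eq:coal}, and let $\alpha\in[0,1]$. Every strategy of a risk-averse coalition $t$ either is compliant and preserves the NBART properties, or gives every member strictly lower utility than the algorithm does.

If, in addition, cost is the number of bits sent and messages are padded to a fixed length for each type and book, then the algorithm is a Nash equilibrium.
\end{theorem}
\begin{proof}
If the first alternative fails, then by Lemma~\ref{lem:mask} each member loses its benefit in some execution. Its utility is then at most $0$, whereas the algorithm gives it positive utility.

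For the second claim let $t=\{i\}$. Under the algorithm, for each consumer other than itself, $i$ sends at most $r$ blocks, one signature per serial number, one \textsc{Seen} report and, if $i$ is a producer, one summary. If $i$ is a consumer, it also sends its tickets, one request per ticket, its plan, and at most one \textsc{Done} report per process. Let $B_i$ be the total length of this full list. It suffices to show that any strategy which guarantees the benefit sends at least $B_i$ bits in some execution.

Use the schedule of a staged run with $i\in Q\cup H$ and $k=g+1$, and then deliver all remaining messages. Such a run exists because $h\ge2$, and every consumer is active in it. If $i$ sends infinitely many messages, we are done. Otherwise every stage ends. The inactive processes could be Byzantine, so by Lemma~\ref{lem:mask} each consumer $c\ne i$ consumes in its first stage. In that stage it hears from only $q$ producers and $h-1$ consumers. To meet its quotas, it must receive all $r$ blocks from $i$. The whole execution is fault-free, so compliance forces every other message on the list.
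\end{proof}

\subsection{Discussion}

The lower bound depends on the silence of the observer. If TO signed one ticket per serial number, its signature could replace the quorum, and the proof of Lemma~\ref{lem:upper} would give load $1$ for all parameters. Theorem~\ref{thm:main} therefore measures the bandwidth that is spent to keep the trusted party out of the transfer itself.

The savings also cost time. A consumer needs $O(r)$ rounds, where the algorithm of~\cite{vdr} needs one. With a constant $r$, the proof of Lemma~\ref{lem:upper} gives the same bounds up to an additive $O(1/r)$.

Two questions remain open. For $n<3f$ and $g+1<m\le3g$, we have not determined the total exactly. The term $h/2$ in Theorem~\ref{thm:main}(c) arises because, in our attack, Byzantine processes help to serve the correct consumers in $D_1\cup D_2$. We also do not know whether the same costs can be achieved under the stricter notion of compliance of~\cite{vdr}.

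\end{document}
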